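# On Margins and the Optimal Size of Euclidean Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many points an $\varepsilon$-coreset for Euclidean clustering needs when the number of centres $k$ is large. The dimension-free answer is $\Theta(k\varepsilon^{-4}\log(2+k\varepsilon^{4}))$ for $k$-means with $k\ge\varepsilon^{-4}$, and $\Theta(k\varepsilon^{-3}\log(2+k\varepsilon^{3}))$ for $k$-median with $k\ge\varepsilon^{-3}$. Earlier upper and lower bounds were separated by logarithmic factors, and we improve both. For $k$-means we also find the exact order in every dimension $d\gtrsim\log(1/\varepsilon)$, which shows that $O(kd/\varepsilon^2)$ points do not always suffice. The lower bound rests on sets that a few halfspaces shatter with a margin, and the upper bound is attained by stratified sensitivity sampling.

## 1 INTRODUCTION

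A coreset is a small weighted subset of a dataset on which every candidate model has nearly its true loss. Since the work of Har-Peled and Mazumdar (2004), coresets have been a standard tool for clustering large, streamed or distributed data. The central quantitative question is how small they can be.

For clustering with the $z$th power of the Euclidean distance, $\tilde O(k\varepsilon^{-z-2})$ points suffice in any dimension (Cohen-Addad et al., 2022a). Conversely, $\Omega(k\varepsilon^{-z-2})$ are needed when $k\gtrsim\varepsilon^{-z-2}$ (Huang et al., 2024). These bounds leave the true order open. Even at a fixed accuracy, they do not say whether a constant number of points per centre is enough.

We answer the question through *margins*. A centre placed about $1/\varepsilon$ cluster radii away acts on the clusters like a linear classifier with margin $\varepsilon$. The optimal size turns out to be $k\varepsilon^{-z}$ times the number of bits such a classifier can express. For the upper bound we count those bits without loss. For the lower bound we arrange the data so that every bit changes the cost of a different point.

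**Contributions and structure.** Section 2 states the result and compares it with earlier work. The proof has three parts:

- **Section 3:** point sets that are shattered with a margin by few halfspaces, with a controlled trade-off between margin and dimension.
- **Section 4:** the coreset lower bound, which also allows negative weights and an additive offset.
- **Section 5:** a sampling scheme that matches it.

Section 6 lists the cases that remain open, and two lemmas are proved in the appendices.

**Notation.** Fix $z\ge1$; the case $z=1$ is $k$-median and $z=2$ is $k$-means. A *solution* is a non-empty set $C\subset\mathbb R^d$ of at most $k$ centres. For a finite $P\subset\mathbb R^d$ with positive weights $\mu$,
$$\operatorname{cost}(C)=\sum_{x\in P}\mu(x)\operatorname{dist}(x,C)^z .$$
An *$\varepsilon$-coreset* is a reweighted subset of $P$ whose cost $\widehat{\operatorname{cost}}$ satisfies $|\widehat{\operatorname{cost}}(C)-\operatorname{cost}(C)|\le\varepsilon\operatorname{cost}(C)$ for every solution $C$. We write $m_z(k,d,\varepsilon)$ for the least $m$ such that every such $P$ has an $\varepsilon$-coreset of at most $m$ points.

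Logarithms are natural and $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $z$, while $\tilde O$ also hides powers of $\log(k/\varepsilon)$.

## 2 THE OPTIMAL SIZE

The answer is expressed through
$$L=\log(2+k\varepsilon^{z+2}),\qquad \Phi=d\log\Big(1+\frac{\min\{d,L\}}{\varepsilon^2d}\Big).$$
We always have $\Phi\le\varepsilon^{-2}L$, and $\Phi\asymp\varepsilon^{-2}L$ when $d\ge\varepsilon^{-2}L$.

**Theorem 1.** *For each $z\ge1$ there are $\varepsilon_z,K_z>0$ with the following property. If $\varepsilon\le\varepsilon_z$, $k\ge\varepsilon^{-z-2}$ and $d\ge K_z\log(1/\varepsilon)$, then*
$$m_z(k,d,\varepsilon)\gtrsim k\varepsilon^{-z}\Phi .$$
*If in addition $z\ge2$ or $d\ge\varepsilon^{-2}L$, then $m_z(k,d,\varepsilon)\asymp k\varepsilon^{-z}\Phi$.*

In particular, the dimension-free size is $\Theta(k\varepsilon^{-z-2}L)$ for every $z\ge1$. For $k$-means the theorem reads as follows.

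| Dimension | Optimal size, up to constants |
|---|---|
| $K_2\log(1/\varepsilon)\le d\le L$ | $kd\,\varepsilon^{-2}\log(1/\varepsilon)$ |
| $\max\{L,K_2\log(1/\varepsilon)\}\le d\le\varepsilon^{-2}L$ | $kd\,\varepsilon^{-2}\log\big(1+L/(\varepsilon^2d)\big)$ |
| $d\ge\varepsilon^{-2}L$ | $k\varepsilon^{-4}L$ |

At a fixed small accuracy this is $k\min\{d,\log k\}$, so the number of points needed per centre is unbounded.

**Technical overview.** Consider about $k$ clusters of unit radius. A solution can serve $k\varepsilon^z$ of them from distance about $1/\varepsilon$ without changing the order of its cost. We place the clusters so that each distant centre singles out about $\Phi$ of them and lowers the cost of one point in each. With $k$ centres, any subset of about $k\Phi$ points can then be singled out. This forces a coreset to keep about $\varepsilon^{-z}\Phi$ points per cluster.

For the upper bound we describe each centre by its inner products with the cluster locations and with the offsets inside clusters. Only the locations need high precision, and only for the few clusters that are served from far away. This is why $L$ appears in place of $\log k$.

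**Related work.** Cohen-Addad et al. (2021) give coresets of size $\tilde O(kd\varepsilon^{-\max\{2,z\}})$. Theorem 1 shows that the logarithms there cannot all be removed when $z\ge2$. The size $\tilde O(k^{(2z+2)/(z+2)}\varepsilon^{-2})$ of Cohen-Addad et al. (2022b) and Huang et al. (2024) is better when $k<\varepsilon^{-z-2}$, a range we do not treat.

Our reduction in Section 4 follows Huang et al. (2024) in letting distant centres act on many clusters at once. Our sampler is a stratified form of sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011). Chaining, subtracting the cost of a cluster's centre, and counting distantly served clusters come from Cohen-Addad et al. (2022a,b), Huang et al. (2024) and Bansal et al. (2024).

The closest precedent for the factor $\log k$ is statistical. Cohen-Addad et al. (2025) bound the excess risk of $k$-means from $n$ samples by $O(\sqrt{k\log k/n})$. The preprint *Optimal Rates for Learning $k$-Means* (2027) shows that this is optimal in high dimension. Those results concern independent samples and additive error in a ball. They do not address relative error, which produces the dependence on $\varepsilon$ in Theorem 1.

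## 3 SHATTERING WITH A MARGIN

We need a form of shattering in which the accepted values are also bounded above.

**Definition 1.** A set $\mathcal P$ of unit vectors is *$(s,\gamma)$-shattered* if for every $\mathcal Q\subseteq\mathcal P$ there are $w_1,\dots,w_s$ of norm at most $1$ with
$$\max_l\langle w_l,p\rangle\in[-\gamma/2,0]\ \text{ for }p\in\mathcal Q,\qquad \max_l\langle w_l,p\rangle\le-\gamma\ \text{ for }p\in\mathcal P\setminus\mathcal Q .$$

Rescaling the $w_l$ gives the same property for any smaller margin.

**Theorem 2.** *There is an absolute constant $K\ge1$ such that, for all positive integers $t,b,r$, some set of $N\le re^{Ktb}$ unit vectors in dimension at most $Ktr$ is $(s,e^{-Kb}/\sqrt r)$-shattered with $1\le s\le KN/(tbr)$.*

Each halfspace thus accounts for about $tbr$ points. Raising $t$ costs dimension, raising $b$ costs margin, and raising $r$ costs both.

The role of $b$ comes from the dyadic construction of Pach and Tardos (2013); see Csikós et al. (2019) for unions of halfspaces without a margin. Covering a labelling by blocks follows Eisenstat and Angluin (2007). The parameter $t$ comes from the following code, constructed in Appendix A.

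**Lemma 1.** *There are a prime $q\ge5$ and constants $\alpha\in(0,1)$ and $K_0$ such that, for every $t\ge1$, there are a linear code $Y\subseteq\mathbb F_q^n$ with $n\le K_0t$ and sets $A_1,\dots,A_t\subseteq[n]$ with the following properties. Write $V_h=\{y\in Y:y|_{A_h}=0\}$.*

1. *Every $y\in Y\setminus V_h$ has at least $\alpha n$ non-zero entries in $A_h$.*
2. *All $V_h$ have the same dimension. Both their dimension and their codimension in $Y$ are at least $t$.*
3. *For $h\ne h'$, the space $V_h\cap V_{h'}$ has codimension at least $t$ in $V_h$.*

*Proof of Theorem 2.* We first treat $r=1$.

*The set system.* A *word* is a tuple $\omega=(y_1,\dots,y_b,y'_1,\dots,y'_b)\in Y^{2b}$. For $(h,i)\in[t]\times[b]$, let $\pi_{h,i}(\omega)$ list the restrictions to $A_h$ of $y_1,\dots,y_i$ and $y'_1,\dots,y'_{b+1-i}$. Each of these linear maps has an image of the same size, $N_0=|Y/V_h|^{b+1}$.

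Let $\mathcal X$ be the set of triples $(h,i,v)$ with $v$ in the image of $\pi_{h,i}$. Then $|\mathcal X|=tbN_0\le e^{O(tb)}$. Each word defines a *block* of $tb$ elements,
$$B_\omega=\{(h,i,\pi_{h,i}(\omega)):h\in[t],\,i\in[b]\}.$$
Each element lies in the blocks of exactly $U=|Y|^{2b}/N_0\ge q^{2tb}$ words.

Fix $x=(h,i,v)$, and draw $\omega,\omega'$ independently and uniformly from the words whose block contains $x$. We claim that
$$\mathbb E\,2^{|B_\omega\cap B_{\omega'}|}\le9.\tag{1}$$
The intersection counts the maps $\pi_{h',i'}$ that vanish on $\omega-\omega'$. The $2b$ components of this difference are independent, and each is uniform on $V_h$ or on $Y$.

For $h'\ne h$, the map $\pi_{h',i'}$ vanishes with probability at most $q^{-t(b+1)}$, by Lemma 1. The event that some such map vanishes therefore contributes at most $tb\,2^{tb}q^{-tb}\le1$ to (1).

Outside this event, the intersection has size $1+J+J'$, where $J$ and $J'$ count the vanishing maps $\pi_{h,i'}$ with $i'>i$ and $i'<i$. They depend on the unprimed and primed components respectively, so they are independent. Each is at least $j$ with probability at most $q^{-j}$. Thus $\mathbb E2^{1+J+J'}\le8$, which proves (1).

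*Shattering by unions.* Mark each element of $\mathcal X$ independently with probability $1/2$. Then select each word whose block is entirely marked, independently with probability $2^{tb}/U\le1$. The expected number of selected words is $N_0$.

Let $W_x$ count the selected words whose block contains $x$. Then $\mathbb EW_x=1$, and (1) gives $\mathbb EW_x^2\le10$. Hence $\mathbb P(W_x>0)\ge1/10$, and the selected blocks cover at least $|\mathcal X|/20$ elements with probability at least $1/20$. By Markov's inequality, with probability at least $1/40$ they do so while numbering at most $s=40N_0$.

A fixed set of at least $|\mathcal X|/20$ elements is entirely marked with probability at most $2^{-|\mathcal X|/20}$. So there are at least $2^{|\mathcal X|/20}/40$ distinct unions of at most $s$ blocks.

Counting the empty union, this family has VC dimension $\kappa\ge1$. By the Sauer–Shelah lemma it has at most $(e|\mathcal X|/\kappa)^\kappa$ members. It therefore shatters a set $\mathcal X'$ of size $\Omega(|\mathcal X|)$, and $s=O(|\mathcal X'|/(tb))$.

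*The embedding.* Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and put $\beta=8q/\sqrt\alpha$. Encode a word by the vectors $\xi=\sum_l\beta^{-l}y_l$ and $\xi'=\sum_l\beta^{-l}y'_l$ in $[0,1]^n$. For $x=(h,i,v)$, let $\eta,\eta'\in[0,1]^{A_h}$ be the corresponding sums over the digits listed in $v$. Define
$$\Delta(\omega,x)=\frac1n\sum_{e\in A_h}\Big[\beta^{2i}(\xi_e-\eta_e)^2+\beta^{2(b+1-i)}(\xi'_e-\eta'_e)^2\Big].$$

If $x\in B_\omega$, then $|\xi_e-\eta_e|\le2q\beta^{-i-1}$ on $A_h$, and the analogous bound holds for the primed part. Hence $\Delta\le8q^2/\beta^2=\alpha/8$.

If $x\notin B_\omega$, suppose by symmetry that the unprimed digits first disagree at position $l\le i$. By Lemma 1 they then disagree on at least $\alpha n$ coordinates of $A_h$. On each of these, $|\xi_e-\eta_e|\ge\beta^{-l}-2q\beta^{-l-1}\ge\beta^{-i}/2$. Hence $\Delta\ge\alpha/4$.

Expanding the squares gives $-\Delta(\omega,x)=\langle w_\omega,\tilde p_x\rangle$, where
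$$w_\omega=(5n)^{-1/2}\big(1,\xi_e,\xi_e^2,\xi'_e,(\xi'_e)^2\big)_{e\in[n]},\qquad\|w_\omega\|\le1,\qquad\|\tilde p_x\|\le10\beta^{2b}.$$
Complete $\tilde p_x/(20\beta^{2b})$ to a unit vector $p_x$ by one extra positive coordinate, on which $w_\omega$ is zero. With $\gamma=\alpha/(80\beta^{2b})$, we have $\langle w_\omega,p_x\rangle\in[-\gamma/2,0]$ for $x\in B_\omega$, and $\langle w_\omega,p_x\rangle\le-\gamma$ otherwise.

The negative of the last basis vector has inner product below $-\gamma$ with every $p_x$, so it can pad a union of fewer than $s$ blocks. Thus $\{p_x:x\in\mathcal X'\}$ is $(s,\gamma)$-shattered in dimension $5n+1$.

*General $r$.* Place $r$ copies of this set in orthogonal subspaces. Given a subset, find vectors $w_l^{(1)},\dots,w_l^{(r)}$ for the copies separately and use $w_l=r^{-1/2}(w_l^{(1)},\dots,w_l^{(r)})$. This multiplies the number of points by $r$, divides the margin by $\sqrt r$, and leaves $s$ unchanged. ∎

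## 4 LOWER BOUND

### 4.1 From margins to coresets

**Lemma 2.** *Let $T=1/(200\varepsilon)\ge2$. Suppose that a set $\mathcal P$ of $N\le k/T^z$ unit vectors in $\mathbb R^{d_1}$ is $(s,1/(2T))$-shattered. Suppose also that $e_1,\dots,e_n\in\mathbb R^{d_2}$ are unit vectors with pairwise inner products at most $1/2$, where $1\le n\le NT^z/(8s)$. Then*
$$m_z(k,d_1+d_2+1,\varepsilon)\ge kn/8 .$$

*Proof.* A *group* consists of the $Nn$ points $(Tp,e_a,0)$ with $p\in\mathcal P$ and $a\in[n]$, each of weight $1$. Let $P$ consist of $G=\lfloor k/(2N)\rfloor\ge k/(4N)$ translates of a group. Place them so far apart that the centres assigned below to one group never serve another. We describe each group in its own coordinates.

Suppose that a coreset is supported on a set $S$ with $|S|\le|P|/2$. Put $G'=\lceil G/T^z\rceil\le2k/(NT^z)$, and choose the $G'$ groups containing the fewest points of $S$. At least half of their points lie outside $S$.

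Let $C_0$ contain the centre $c_0=(0,0,2T)$ in each chosen group, and the $N$ centres $(Tp,0,0)$ in each other group. Points of chosen groups are served at distance $\lambda=\sqrt{5T^2+1}$, and the others at distance $1$. Hence
$$\operatorname{cost}(C_0)\le GNn+G'Nn\lambda^z\le2G'Nn\lambda^z .$$

For each chosen group and each $a\in[n]$, apply Definition 1 to $\mathcal Q=\{p:(Tp,e_a,0)\notin S\}$. For each of the resulting $s$ vectors $w$, add a centre $c=(Tw,Te_a,h)$, with $h$ chosen so that $\|c\|^2=4T^2+T$. The enlarged set $C_1$ has at most $GN+G'(1+sn)\le k/2+2G'sn\le k$ centres.

For a point $x=(Tp,e_{a'},0)$ in the same group as $c$,
$$\|x-c\|^2-\lambda^2=T-2T^2\langle w,p\rangle-2T\langle e_a,e_{a'}\rangle .$$
This is non-negative if $a'\ne a$, because $\langle w,p\rangle\le0$. It is also non-negative if $a'=a$ and $x\in S$. If $a'=a$ and $x\notin S$, it is at most $-T/2$ for one of the $s$ vectors.

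So every point of $S$ has the same cost under $C_0$ and $C_1$. Each other point of a chosen group has its cost multiplied by at most $(1-1/(12T))^{z/2}\le1-1/(24T)$. Therefore
$$\operatorname{cost}(C_0)-\operatorname{cost}(C_1)\ge\frac{G'Nn\lambda^z}{48T}\ge\frac{\operatorname{cost}(C_0)}{96T}>2\varepsilon\operatorname{cost}(C_0).$$
The coreset gives both solutions the same value, which is a contradiction. Hence $|S|>|P|/2\ge kn/8$. ∎

**Remark.** The proof only uses that the estimate is a function of the costs of the retained points. Negative weights or an additive offset therefore do not help.

### 4.2 Choice of parameters

*Proof of the lower bound in Theorem 1.* We take $K_z$ large and then $\varepsilon_z$ small. If $d>\varepsilon^{-2}L$, replace $d$ by $\lfloor\varepsilon^{-2}L\rfloor$. This changes $\Phi$ by a constant factor and preserves $d\ge K_z\log(1/\varepsilon)$.

Write $\ell=\min\{d,L\}$ and $R=\ell/(\varepsilon^2d)\in[1,\varepsilon^{-2}]$, so that $\Phi=d\log(1+R)$. For a small absolute constant $c>0$, apply Theorem 2 with
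$$b=\Big\lceil\frac{\log(2R)}{4K}\Big\rceil,\qquad t=\Big\lceil\frac{\ell}{8Kb}\Big\rceil,\qquad r=\Big\lceil\frac{cd}{t}\Big\rceil .$$
Then $tbr\ge cdb\gtrsim\Phi$. The dimension used is at most $Ktr\le Kcd+d/8+K\le d/2$.

We have $r\le8cKb\,\varepsilon^{-2}/R+1$ and $Kb\le e^{Kb}\le e^K(2R)^{1/4}$. Hence
$$re^{2Kb}\le16ce^{3K}\varepsilon^{-2}+2e^{2K}\varepsilon^{-1}\le T^2$$
once $c$ and $\varepsilon_z$ are small enough. The margin is therefore at least $1/T$. Since $k\varepsilon^{z+2}\ge1$, we also have
$$N\le re^{Kb+\ell}\le T^2e^L\le3T^2k\varepsilon^{z+2}\le k/T^z .$$

Take $n=\lfloor tbrT^z/(8K)\rfloor$. Then $1\le n\le NT^z/(8s)$ and $n\gtrsim\varepsilon^{-z}\Phi$. Moreover $\log n\lesssim\log d+\log(1/\varepsilon)$. By Hoeffding's inequality, normalised random sign vectors supply $e_1,\dots,e_n$ in dimension $O(\log 2n)$, which is at most $d/2-1$ for large $K_z$. Lemma 2 now gives $m_z(k,d,\varepsilon)\gtrsim k\varepsilon^{-z}\Phi$. ∎

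## 5 UPPER BOUND

### 5.1 Stratified sensitivity sampling

Let $A=\{a_j\}$ be an optimal solution, with non-empty clusters $P_j$ of weights $\mu_j$. If its cost is zero, then $P$ itself has at most $k$ points. Otherwise rescale the weights so that $\operatorname{cost}(A)=1$. For $x\in P_j$ define
$$\rho(x)^z=\|x-a_j\|^z+\frac1{k\mu_j},\qquad \nu(x)=\frac{\mu(x)\rho(x)^z}{Z},$$
where $Z\in[1,2]$ makes $\nu$ a probability distribution.

Order $P$ cluster by cluster, and by increasing $\rho$ within each cluster. In this order, give each point an interval of length $\nu(x)$ in $[0,1)$. For each $i\in[m]$, independently draw a uniform number from $[(i-1)/m,i/m)$. Let $x_i$ be the point whose interval contains it, and give $x_i$ the weight $Z/(m\rho(x_i)^z)$.

**Theorem 3.** *Let $1/\varepsilon\ge2$ be a power of two. Suppose that either*

- *(i) $m=\lceil k\varepsilon^{-z-2}L\rceil$, or*
- *(ii) $z\ge2$, $\tfrac12\log(1/\varepsilon)\le d\le\varepsilon^{-2}L$ and $m=\lceil k\varepsilon^{-z}\Phi\rceil$.*

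*Then*
$$\mathbb E\sup_C\frac{|\widehat{\operatorname{cost}}(C)-\operatorname{cost}(C)|}{\operatorname{cost}(C)}\lesssim\varepsilon .$$

To deduce the upper bound in Theorem 1, let $K'\ge1$ be the implied constant. Apply Theorem 3 at a dyadic accuracy $\varepsilon'\in(\varepsilon/(20K'),\varepsilon/(10K')]$, using case (ii) when it applies and case (i) otherwise. The condition $d\ge\frac12\log(1/\varepsilon')$ holds once $\varepsilon_z\le1/(20K')$ and $K_z\ge1$. Passing to $\varepsilon'$ increases either size by at most a constant factor. By Markov's inequality, the sample is an $\varepsilon$-coreset with probability at least $9/10$.

**Remark.** Optimality of $A$ is used only through $\operatorname{cost}(C)\gtrsim\operatorname{cost}(A)$. Any constant-factor approximation will do, so the construction runs in polynomial time.

In the rest of this section we work under the hypotheses of Theorem 3. In both cases,
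$$m\ge k/\varepsilon,\qquad\log m\lesssim L+\log(1/\varepsilon).\tag2$$

For a solution $C$ and a point $x\in P_j$, put
$$D_j=\operatorname{dist}(a_j,C),\qquad M_C=1+\sum_j\mu_jD_j^z,$$
$$T_C(x)=\max\Big\{1,\frac{D_j}{\rho(x)}\Big\},\qquad f_C(x)=\frac{\operatorname{dist}(x,C)^z-D_j^z}{\rho(x)^z}.$$
The triangle inequality and $\operatorname{cost}(C)\ge1$ give $M_C\lesssim\operatorname{cost}(C)$. The distances $\operatorname{dist}(x,C)$ and $D_j$ are both at most $2T_C(x)\rho(x)$ and differ by at most $\rho(x)$. Hence
$$|f_C(x)|\lesssim T_C(x)^{z-1}.\tag3$$

Let $\hat\mu_j$ be the sampled weight in $P_j$. Viewed as a function on $[0,1)$, the map $\rho^{-z}\mathbf 1_{P_j}$ has total variation at most $2k\mu_j$. Its integral is $\mu_j/Z$, and $\hat\mu_j/Z$ is a Riemann sum for it with mesh $1/m$. So for *every* outcome of the sampling,
$$|\hat\mu_j-\mu_j|\le\frac{4k}{m}\mu_j\le4\varepsilon\mu_j,\qquad \sum_{i=1}^mT_C(x_i)^z\le m+\frac mZ\sum_j\hat\mu_jD_j^z\lesssim mM_C .\tag4$$

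For $M=1,2,4,\dots$, let $\mathcal C_M$ be the set of solutions with $M/2<M_C\le M$.

### 5.2 Counting solutions

The following bound on the number of linear predictors distinguishable at margin $\delta$ is essentially due to Carl and Pajor (1988). Appendix B gives a short proof by Gaussian perturbation. Write
$$E(N,\delta)=d\log\Big(1+\frac{\log(2+N\delta^2)}{\delta^2d}\Big)\le\frac{\log(2+N\delta^2)}{\delta^2}.$$

**Lemma 3.** *Given at most $N$ unit vectors $v_i\in\mathbb R^d$ and $\delta>0$, the unit ball can be split into $\exp(O(E(N,\delta)))$ cells such that $\max_i|\langle u-u',v_i\rangle|\le\delta$ whenever $u,u'$ share a cell.*

**Lemma 4.** *Fix the sample, a value of $M$, and numbers $1\le\tau<\tau'\le1/\varepsilon$ and $\varepsilon\le\delta\le1/\tau$. Write $I(C)=\{i:\tau\le T_C(x_i)<\tau'\}$. Then $\mathcal C_M$ can be split into at most $e^H$ cells such that any $C,C'$ in one cell have $I(C)=I(C')$ and*
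$$|f_C(x_i)-f_{C'}(x_i)|\lesssim\delta\max\{T_C(x_i),T_{C'}(x_i)\}^z\quad\text{for all }i\in I(C).$$
*This can be done with either of the bounds*
$$H\lesssim k\big[\log m+E(kM\tau^{-z},\delta)+E(m,\delta\tau)\big],\tag5$$
$$H\lesssim k\big[\log(2m/k)+d\log(1/\varepsilon)\big].\tag6$$

*Proof.* Let $m_j$ be the number of samples in $P_j$. As $D_j$ increases, each of them enters and leaves $I(C)$ at most once. So $I(C)$ takes at most $\prod_j(2m_j+1)\le(1+2m/k)^k$ values. This is within both bounds, and we fix its value $I$.

Consider $i\in I$ with $x_i\in P_j$, a point $y\in\{x_i,a_j\}$, and write $\rho=\rho(x_i)$. Since $\operatorname{dist}(y,C)\le2T_C(x_i)\rho$, it suffices to ensure that within each cell
$$\operatorname{dist}(y,C')\le\operatorname{dist}(y,C)+13\,\delta\,T_C(x_i)\rho .\tag7$$
The claim then follows by exchanging $C$ and $C'$ and applying the mean value theorem to the $z$th power.

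*Proof of (5).* Let $J$ be the set of clusters containing some $x_i$ with $i\in I$. If $\tau>1$, each $j\in J$ has $\mu_jD_j^z\ge\tau^z/k$. Hence $|J|\le kM\tau^{-z}$, which also holds trivially for $\tau=1$.

For a centre $c$, let $o$ be a nearest point of $A\cup\{x_1,\dots,x_m\}$, and write $c=o+\lambda u$ with $\lambda\ge0$ and $\|u\|=1$. The *type* of $c$ records four things:

- the point $o$;
- the interval containing $\lambda$, when $[0,\infty)$ is cut at all points $l\varepsilon\rho(x_i)$ with $i\in[m]$ and integer $0\le l\le3/\varepsilon^2$;
- the cell of $u$ from Lemma 3 for the directions of $a_j-o$, $j\in J$, at precision $\delta$;
- the cell of $u$ from Lemma 3 for the directions of $x_i-a_j$, where $x_i\in P_j$, at precision $\delta\tau$.

Zero vectors are omitted from the last two lists. Put two solutions in one cell if their centres have the same set of types. By (2) and Lemma 3, the number of cells obeys (5).

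Let $c\in C$ be nearest to $y$, let $c'=o+\lambda'u'\in C'$ have the same type, and put $T=T_C(x_i)$. By the choice of $o$,
$$\lambda\le\|y-c\|\le2T\rho\le2\rho/\varepsilon .$$
So $|\lambda-\lambda'|\le\varepsilon\rho$, and $c''=o+\lambda u'$ is within $\varepsilon\rho$ of $c'$. Next,
$$\|y-c''\|^2-\|y-c\|^2=2\lambda\langle u-u',y-o\rangle .$$
Using $\lambda\le\|y-c\|$ and $\|a_j-o\|\le\rho+\|y-c\|+\lambda\le5T\rho$, we obtain
$$\|y-c''\|-\|y-c\|\le2|\langle u-u',y-o\rangle|\le2\delta\|a_j-o\|+2\delta\tau\|y-a_j\|\le12\,\delta T\rho .$$
This proves (7).

*Proof of (6).* For each $i\in[m]$, take an $\varepsilon\rho(x_i)$-net of the ball of radius $3\rho(x_i)/\varepsilon$ around $x_i$. The union $\mathcal N$ of these nets can be chosen with at most $m(7/\varepsilon^2)^d$ points. Round each centre of $C$ to a nearest point of $\mathcal N$, giving a set $\tilde C$. There are at most $(em(7/\varepsilon^2)^d/k)^k$ such sets, and we use them as cell labels.

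Since $\mathcal N$ covers the ball of radius $2\rho/\varepsilon$ around $y$ to within $\varepsilon\rho$, a centre $c$ moves by at most $(\|y-c\|-2\rho/\varepsilon)_++\varepsilon\rho$. Thus centres in that ball move by at most $\varepsilon\rho$, and the others stay at distance at least $2\rho/\varepsilon-\varepsilon\rho$ from $y$. As $\operatorname{dist}(y,C)\le2\rho/\varepsilon$, we get $|\operatorname{dist}(y,\tilde C)-\operatorname{dist}(y,C)|\le\varepsilon\rho$. The same holds for $C'$, which gives (7). ∎

### 5.3 Summing over scales

*Proof of Theorem 3.* We have
$$\widehat{\operatorname{cost}}(C)-\operatorname{cost}(C)=\sum_j(\hat\mu_j-\mu_j)D_j^z+\frac Zm\sum_{i=1}^m\big(f_C(x_i)-\mathbb Ef_C(x_i)\big).$$
By (4), the first sum is at most $4\varepsilon M_C$ in absolute value. The $x_i$ are independent, so by symmetrisation it suffices to prove, for each fixed sample and independent uniform signs $\sigma_i$, that
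$$\mathbb E_\sigma\sup_C\frac1{mM_C}\Big|\sum_i\sigma_if_C(x_i)\Big|\lesssim\varepsilon .$$

For each $M$ and each $C\in\mathcal C_M$ we construct $g_C\in\mathbb R^m$ with
$$\sum_i|f_C(x_i)-g_C(i)|\lesssim\varepsilon mM,\qquad \mathbb E_\sigma\sup_{C\in\mathcal C_M}|\langle\sigma,g_C\rangle|\lesssim\varepsilon m\sqrt{M\log(2M)} .\tag8$$
This is enough, because $\sum_M\sqrt{\log(2M)/M}$ converges over dyadic $M$. We will use Massart's lemma: for a set of $n$ vectors $v$ of norm at most $B$, $\mathbb E\max_v|\langle\sigma,v\rangle|\le B\sqrt{2\log(2n)}$.

Put $R=L/(\varepsilon^2d)$ and choose a power of two $u_0$ as follows:

- In case (i), take $u_0=1$.
- In case (ii) with $d<L$, take $u_0=1/\varepsilon$.
- In case (ii) with $d\ge L$, take the smaller of $1/\varepsilon$ and the least power of two that is at least $R^4$.

Let $\tau_0=1/(\varepsilon u_0)$. Split the indices by the value of $T_C(x_i)$ into *low bands* $[\tau,2\tau)$ for dyadic $1\le\tau<\tau_0$, a *top band* $[\tau_0,1/\varepsilon)$, and a remainder $[1/\varepsilon,\infty)$.

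On the remainder put $g_C=0$. On each band let $g_C$ agree with $f_{C'}$, where $C'$ is a fixed representative of the cell of $C$ from Lemma 4 at $\delta=\varepsilon$. By (3) and Lemma 4, the error at index $i$ is $\lesssim\varepsilon T_C(x_i)^z$ on the remainder and on the low bands. On the top band it is $\lesssim\varepsilon(T_C(x_i)^z+T_{C'}(x_i)^z)$. So (4) gives the first part of (8). We prove the second part band by band.

*Low bands.* Fix $\tau$ and write $u=1/(\varepsilon\tau)>u_0$. For $\delta=1/\tau,1/(2\tau),\dots,\varepsilon$, let $v_C^\delta$ be the restriction to the band of $f_{C'}$, where $C'$ represents the cell of $C$ at precision $\delta$ under (5). Then
$$v_C^\varepsilon=v_C^{1/\tau}+\sum_{\delta<1/\tau}\big(v_C^\delta-v_C^{2\delta}\big).$$
By (3), (4) and Lemma 4, the term indexed by $\delta$ has entries $\lesssim\delta\tau^z$ and is supported on $\lesssim mM\tau^{-z}$ indices. By (5), the logarithm of the number of values it takes is
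$$\lesssim k\delta^{-2}\big[\log(2+kM\tau^{-z-2})+\tau^{-2}\log m\big]\lesssim k\delta^{-2}u^{1/2}L\log(2M).$$
Here we used $k\tau^{-z-2}=k\varepsilon^{z+2}u^{z+2}$, the inequality $\tau^{-2}\le(\varepsilon u)^{1/2}$, and (2).

Since $\tau^z\le\varepsilon^{-z}/u$, Massart's lemma bounds the contribution of each term by a constant times
$$u^{-1/4}\sqrt{k\varepsilon^{-z}L\cdot mM\log(2M)} .$$
There are $\log_2(2u)$ terms. Summing over dyadic $u>u_0$, the low bands contribute at most a constant times
$$\sqrt{k\varepsilon^{-z}Lu_0^{-1/4}\cdot mM\log(2M)} .$$
Low bands occur only in case (i), or in case (ii) with $d\ge L$ and $u_0\ge R^4$. In the latter situation $Lu_0^{-1/4}\le\varepsilon^2d\lesssim\varepsilon^2\Phi$. In both, $k\varepsilon^{-z}Lu_0^{-1/4}\lesssim\varepsilon^2m$, as (8) requires.

*Top band.* This band is empty in case (i), so assume case (ii). Since $z\ge2$, the restriction of $g_C$ to the band has squared norm
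$$\lesssim\sum_{i\in I(C')}T_{C'}(x_i)^{2z-2}\lesssim\varepsilon^{2-z}mM .$$
By Massart's lemma and $m\ge k\varepsilon^{-z}\Phi$, it remains to show that $H\lesssim k\Phi\log(2M)$.

If $d<L$, then $\Phi\asymp d\log(1/\varepsilon)$ and $\log(2m/k)\lesssim\log(d/\varepsilon)$. So (6) gives $H\lesssim k\Phi$.

If $d\ge L$, then $R\ge1$, $\Phi\asymp d\log(2R)$ and $u_0\le2R^4$. Also $\log m\lesssim d$ by (2). The other two terms of (5) satisfy
$$E(kM\tau_0^{-z},\varepsilon)\le d\log\Big(1+\frac{L+\log(Mu_0^z)}{\varepsilon^2d}\Big)\lesssim d\log(2RM),$$
$$E(m,1/u_0)\le d\log\Big(1+\frac{u_0^2\log(2+m)}{d}\Big)\lesssim d\log(2R).$$
Thus $H\lesssim k\Phi\log(2M)$, which completes the proof of (8). ∎

## 6 CONCLUSION

We have determined the dimension-free size of Euclidean coresets up to constants, for every power $z\ge1$ and all $k\ge\varepsilon^{-z-2}$. For $z\ge2$, which includes $k$-means, the characterisation extends to every dimension $d\gtrsim\log(1/\varepsilon)$. Two logarithmic factors are unavoidable: $\log(2+k\varepsilon^{z+2})$ in high dimension, and $\log(1/\varepsilon)$ in moderate dimension.

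Our results do not give the exact order when $k<\varepsilon^{-z-2}$, when $d\ll\log(1/\varepsilon)$, or when $z<2$ and $d\ll\varepsilon^{-2}L$. The lower bound also uses that a coreset is a subset of the data. We do not know whether it holds for summaries that may contain arbitrary points of $\mathbb R^d$.

## A PROOF OF LEMMA 1

We use a code defined by local checks (Tanner, 1981) and an expansion argument in the manner of Sipser and Spielman (1996). The coordinates are triples summing to zero over $\mathbb F_2$. A linear functional equals $1$ on either none or exactly two entries of such a triple, which is what preserves expansion inside each $A_h$.

Fix a prime $q>10^6$ and put $\alpha_0=10^{-7}$. Let $\mathcal U$ be a vector space over $\mathbb F_2$ with $D$ elements, where $D$ is large. Draw $100D$ independent triples $(u,v,u+v)$ with $u,v$ independent and uniform on $\mathcal U$. Any two entries of a triple are independent and uniform. The following three properties hold together with positive probability.

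**(a)** *No non-empty $W\subseteq\mathcal U$ with $|W|\le\alpha_0D$ contains two entries of each of $2|W|$ triples.* The probability of a violation with $|W|=w$ is at most
$$\binom Dw\binom{100D}{2w}\Big(\frac{3w^2}{D^2}\Big)^{2w}\le\Big(\frac{22500\,e^3w}{D}\Big)^w\le5^{-w}.$$
These probabilities sum to at most $1/4$.

**(b)** *Every non-zero linear functional vanishes on at least $24D$ triples, and any two distinct ones both vanish on at most $7D$.* The expected counts are $25D$ and $6.25D$. By Hoeffding's inequality and a union bound, the failure probability tends to zero as $D$ grows.

**(c)** *At most $D$ triples contain $0$ or an element lying in more than $q$ triples.* By Markov's inequality, a given triple does so with probability at most $3/D+900/q$. For large $D$ the expected count is at most $D/10$, so (c) fails with probability at most $1/10$.

Fix such a draw and delete the triples described in (c). Each remaining triple has three distinct entries, and these triples are the coordinates of our code.

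For each $u\in\mathcal U$, label the triples $e$ containing $u$ by distinct elements $\lambda_{u,e}\in\mathbb F_q$. Let $Y_0$ be the space of vectors $y$ satisfying
$$\sum_{e\ni u}\lambda_{u,e}^{\,j}\,y_e=0\qquad\text{for all }u\in\mathcal U\text{ and }j=0,1,2 .$$
Vandermonde matrices are invertible, so around each $u$ a codeword has either no non-zero entries or at least four. For a non-zero functional $h$, let $A_h$ be the set of triples on which $h$ does not vanish, and let $V_h=\{y\in Y_0:y|_{A_h}=0\}$.

Take $y\in Y_0\setminus V_h$, and let $F$ be its support within $A_h$. Let $W$ be the set of entries $u$ of triples in $F$ with $h(u)=1$. Every triple containing such a $u$ belongs to $A_h$, so each $u\in W$ lies in at least four triples of $F$. Each triple of $F$ has exactly two entries in $W$, which gives $|F|\ge2|W|$. By (a), $|W|>\alpha_0D$, and therefore $|F|\ge2\alpha_0D$.

At least $23D$ coordinates lie outside $A_h$ and there are at most $3D$ equations, so $\dim V_h\ge20D$. By (b), $\dim(V_h\cap V_{h'})\le7D$ for $h\ne h'$. Hence $V_h\cap V_{h'}$ has codimension at least $13D$ in $V_h$. It follows that $V_{h'}$ has codimension at least $13D$ in $Y_0$.

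It remains to make the dimensions equal. Let $Y=Y_0\oplus Y_0$, of length $n\le200D$. For each pair $(h,h')$ of non-zero functionals, use the coordinates $A_h$ in the first summand and $A_{h'}$ in the second. The subcode vanishing there is $V_h\oplus V_{h'}$. All the lower bounds above on weight, dimension and codimension persist, since distinct pairs differ in at least one component.

The dimension of $V_h\oplus V_{h'}$ takes at most $200D$ values. So at least $(D-1)^2/(200D)\ge D/800$ pairs share one value. Take $D$ to be the least sufficiently large power of two with $D\ge800t$, and keep $t$ of these pairs. The lemma follows with $\alpha=\alpha_0/100$. ∎

## B PROOF OF LEMMA 3

We use the Gaussian shift argument from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). We also use Šidák's (1967) inequality: a centred Gaussian measure gives an intersection of symmetric slabs at least the product of their measures.

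Write $|u|_*=\max_i|\langle u,v_i\rangle|$ and $\Lambda(\delta)=\delta^{-2}\log(2+N\delta^2)$. Let $u_1,\dots,u_n$ be a maximal subset of the unit ball with pairwise $|\cdot|_*$-distances greater than $\delta/2$. Assigning each point to a nearest $u_l$ gives cells of diameter at most $\delta$. The translates $u_l+B$ of $B=\{u:|u|_*\le\delta/4\}$ are disjoint.

Put $\theta^2=2\log(2+N\delta^2)$, and let $\Gamma$ be the centred Gaussian measure with covariance $(\delta/(4\theta))^2I$. Šidák's inequality gives
$$\Gamma(B)\ge\big(1-e^{-\theta^2/2}\big)^N\ge e^{-2/\delta^2}.$$
Since $B$ is symmetric, shifting the Gaussian density and applying Jensen's inequality gives $\Gamma(u_l+B)\ge e^{-8\theta^2/\delta^2}\,\Gamma(B)$. These measures sum to at most $1$, so
$$\log n\le\frac{8\theta^2+2}{\delta^2}\le19\,\Lambda(\delta).$$

Write $\Lambda=\Lambda(\delta)$. If $\Lambda\le d$, then $E(N,\delta)\ge\Lambda\log2$ and we are done.

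Otherwise apply the same bound at the coarser precision $\delta_0=\delta\sqrt{\Lambda/d}$, for which $\Lambda(\delta_0)\le d+2d\log(\Lambda/d)$. By the volumetric covering bound for a seminorm on $\mathbb R^d$, each resulting cell splits into at most $(1+4\delta_0/\delta)^d$ pieces of diameter at most $\delta$. The logarithm of the total number of pieces is $O(d\log(1+\Lambda/d))=O(E(N,\delta))$. ∎
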